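\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\lmin}{\lambda^+_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ER}{\exists\mathbb{R}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{Positive Biquadratic Tensors:\\ Universality and Complexity of M$^+$-Eigenvalues}
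\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An M$^+$-eigenvalue of a nonnegative biquadratic tensor is an M-eigenvalue with nonnegative M-eigenvectors. We prove that every nonempty real projective algebraic set $V$ is homeomorphic to the set of nonnegative M-eigenvector pairs for the largest M-eigenvalue of some entrywise positive symmetric biquadratic tensor. Another such tensor has exactly two M$^+$-eigenvalues, with an arbitrarily large ratio; the larger has a single nonnegative pair, and the nonnegative pairs of the smaller form two copies of $V$. For positive symmetric $n\times n\times n\times n$ tensors with rational entries, the same constructions show that two problems are complete for the existential theory of the reals ($\ER$): deciding whether there is more than one M$^+$-eigenvalue, and deciding whether the largest M-eigenvalue is at least a given rational number. Approximating the smallest M$^+$-eigenvalue within the factor $2^{n^k}$ is $\ER$-hard for every fixed $k$, when the entries are given in binary. We also disprove the min-max characterization of the smallest M$^+$-eigenvalue stated by Cui and Qi, and identify their min-max value for irreducible tensors.
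\end{abstract}

\section{Introduction}

Let $m,n\ge2$ and $[n]=\{1,\dots,n\}$. A {\bf biquadratic tensor} is an array $\A=(a_{ijkl})\in\R^{m\times n\times m\times n}$, and its biquadratic form is
\[
f(\x,\y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_iy_jx_ky_l .
\]
The tensor is {\bf symmetric} if $a_{ijkl}=a_{kjil}=a_{ilkj}$ for all indices, and {\bf positive} if all its entries are positive. We write $NBQ(m,n)$ for the set of biquadratic tensors with nonnegative entries.

The M-eigenvalues of $\A$ are the critical values of $f$ on the product of the two unit spheres. They originate in the work of Qi, Dai and Han \cite{QDH09} on strong ellipticity, and were extended to nonsymmetric tensors in \cite{QC25}. For $\A\in NBQ(m,n)$, those which have nonnegative M-eigenvectors are called M$^+$-eigenvalues. Cui and Qi \cite{CQ25} began a Perron--Frobenius theory for them. They showed that the largest M-eigenvalue $\lmax(\A)$ is an M$^+$-eigenvalue, and that irreducibility makes nonnegative M-eigenvectors positive.

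An irreducible tensor can have several M$^+$-eigenvalues \cite{DLQY20,CQ25}. Cui and Qi therefore singled out the smallest one, $\lmin(\A)$, and stated a Collatz-type min-max formula for it. They asked for further conditions under which the M$^+$-eigenvalue is unique, and whether more can be said about positive tensors. Qi, Cui and Xu \cite[Problems 1--3]{QCX25} then asked whether $\lmax(\A)$ can be found in polynomial time for nonnegative, irreducible or quasi-irreducible tensors. This is the question one meets in recognizing M-biquadratic tensors \cite{QC25}.

In this paper, we show that the M$^+$-eigenvalue problem of positive symmetric tensors is as rich, and as hard, as the solution of arbitrary real polynomial systems. The appropriate complexity class is $\ER$. It consists of the decision problems that reduce in polynomial time to the solvability over $\R$ of a system of integer polynomial equations and inequalities, and it contains NP; see \cite{SS17}.

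The closest earlier results that we know concern the largest eigenvalue. Ling, Nie, Qi and Ye \cite{LNQY10} proved that biquadratic optimization over spheres is NP-hard. Their reduction from the Motzkin--Straus theorem \cite{MS65} already uses coefficients of one sign. Related NP-hardness results are in \cite{HL13}, and Majumdar \cite{Ma26} treats the $\ER$-hardness of the spectral norm of tensors without sign restrictions. Universality theorems of the kind proved here go back to Mn\"ev \cite{Mn88}, and Datta \cite{Da03} proved one for Nash equilibria. Our setting has two particular difficulties. Positivity cannot be obtained by an arbitrary small perturbation, since this may destroy the encoded algebraic set. Moreover, a statement about uniqueness or about $\lmin$ requires control of every nonnegative critical point, including the saddle points.

Section 2 contains the definitions and a reduction to quartic forms. In Section 3, we show that the min-max formula for $\lmin$ in \cite[Theorem 4.8]{CQ25} is false, even for the all-ones tensor when $m=n\ge6$. We identify the min-max value of an irreducible tensor. We also prove that, already for $m=n=2$, no infimum of continuous functions of the entries gives $\lmin$ within a constant factor.

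In Section 4, we realize every nonempty real projective algebraic set, up to homeomorphism, as the set of nonnegative M-eigenvector pairs for the largest M-eigenvalue of a positive symmetric tensor. Section 5 contains the main result, Theorem~\ref{thm:main}. It turns a system of quadratic equations on a product of circles into a positive symmetric tensor whose nonnegative M-eigenvector pairs are all known: one pair for the largest M-eigenvalue, and one pair for each solution of the system, with a much smaller eigenvalue.

In Section 6, we deduce that, for positive symmetric rational tensors, both nonuniqueness of the M$^+$-eigenvalue and the inequality $\lmax(\A)\ge\theta$ are $\ER$-complete, and that approximating $\lmin(\A)$ within a factor exponential in the dimension is $\ER$-hard. Section 7 discusses the limits of these results.

\section{M$^+$-Eigenvalues of Positive Biquadratic Tensors}

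Throughout, $\|\cdot\|$ is the Euclidean norm. For $\A\in NBQ(m,n)$, put
\[
\vg=\tfrac12\nabla_{\x}f(\x,\y),\qquad \vh=\tfrac12\nabla_{\y}f(\x,\y).
\]
A real number $\lambda$ is an M-eigenvalue of $\A$, with M-eigenvector pair $(\x,\y)$, if
\begin{equation}\label{eq:M}
\vg=\lambda\x,\qquad \vh=\lambda\y,\qquad \|\x\|=\|\y\|=1 .
\end{equation}
In this case $\lambda=f(\x,\y)$. Let $E^+(\A,\lambda)$ be the set of nonnegative pairs satisfying \eqref{eq:M}. Thus $\lambda$ is an M$^+$-eigenvalue exactly when $E^+(\A,\lambda)\ne\emptyset$.

The tensor $\A$ is irreducible if the matrices $(a_{ijkj}+a_{kjij})_{i,k}$, $j\in[n]$, and $(a_{ijil}+a_{ilij})_{j,l}$, $i\in[m]$, are all irreducible. Positive tensors are irreducible, and they are also quasi-irreducible in the sense of \cite{QCX25}. We use the following facts from \cite[Theorems 3.5 and 3.7]{CQ25}.

\begin{Thm}\label{thm:PF}
Let $\A\in NBQ(m,n)$. Then $\lmax(\A)$ is the maximum of $f(\x,\y)$ over unit vectors, and it is an M$^+$-eigenvalue. If $\A$ is irreducible, then every nonnegative M-eigenvector pair of $\A$ is positive.
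\end{Thm}

Our tensors will come from quartic forms. We say that a quartic form $F$ on $\R^n$ has {\bf positive coefficients} if every monomial of degree four occurs in $F$ with a positive coefficient. Let $\A_F$ be the fourth order tensor which is invariant under all permutations of its indices and satisfies $f(\x,\x)=F(\x)$. If $F$ has positive coefficients, then $\A_F$ is a positive symmetric tensor in $NBQ(n,n)$.

\begin{Lem}\label{lem:diag}
Suppose that $F$ has positive coefficients. Then
\[
E^+(\A_F,\lambda)=\{(\x,\x):\ \x\ge\0,\ \|\x\|=1,\ \nabla F(\x)=4\lambda\x\},
\]
and every such $\x$ is positive.
\end{Lem}
\begin{proof}
Let $(\x,\y)\in E^+(\A_F,\lambda)$. The matrix $B$ with entries $b_{ij}=\sum_{k,l}a_{ijkl}x_ky_l$ is positive, and \eqref{eq:M} reads $B\y=\lambda\x$, $B\x=\lambda\y$. Hence $\lambda$, $\x$ and $\y$ are positive. Since $B(\x+\y)=\lambda(\x+\y)$, the number $\lambda$ is the Perron root of $B$. By Perron's theorem, $-\lambda$ is not an eigenvalue of $B$. As $B(\x-\y)=-\lambda(\x-\y)$, we get $\x=\y$. Finally, $\vg=\vh=\frac14\nabla F(\x)$ whenever $\x=\y$, which gives both inclusions.
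\end{proof}

So the M$^+$-eigenvalues of $\A_F$ are its Z-eigenvalues with nonnegative eigenvectors, as studied by Chang, Pearson and Zhang \cite{CPZ13}. Our results on the tensors $\A_F$ apply to that problem as well.

\section{The Min-Max Characterization Fails}

For an irreducible $\A\in NBQ(m,n)$ and positive unit vectors $\x$ and $\y$, let
\[
u(\x,\y)=\max_{i\in[m],\,j\in[n]}\left\{\frac{g_i}{x_i},\frac{h_j}{y_j}\right\},
\]
and let $\rho_*(\A)$ be the infimum of $u(\x,\y)$ over all such pairs. Evaluating $u$ at an M-eigenvector pair gives $\rho_*(\A)\le\lmin(\A)$. Theorem 4.8 in the arXiv version of \cite{CQ25} asserts equality. The following example disproves this. It does not affect the max-min formula for $\lmax(\A)$ in the same theorem.

\begin{example}\label{ex:ones}
Let $m=n\ge6$, and let every entry of $\A$ be $1$. Then $\A=\A_F$ for $F=(x_1+\dots+x_n)^4$. By Lemma~\ref{lem:diag}, its only M$^+$-eigenvalue is $n^2$. For $\x=\y=(n-1,1,\dots,1)^\top/\sqrt{n(n-1)}$, we obtain
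\[
\rho_*(\A)\le u(\x,\y)=\frac{(x_1+\dots+x_n)^3}{x_n}=\frac{8(n-1)^2}{n}<n^2=\lmin(\A).
\]
\end{example}

The correct statement is that $\rho_*$ is the largest function below $\lmin$ which is nondecreasing in the entries.

\begin{Thm}\label{thm:envelope}
Suppose that $\A\in NBQ(m,n)$ is irreducible. Then
\[
\rho_*(\A)=\inf\{\lmin(\B):\ \B\ge\A\ \text{entrywise}\}.
\]
\end{Thm}
\begin{proof}
If $\B\ge\A$, then $\B$ is irreducible and $\rho_*(\A)\le\rho_*(\B)\le\lmin(\B)$.

Conversely, fix positive unit vectors $\x,\y$, and let $\lambda=u(\x,\y)$. The vectors $\vp=\lambda\x-\vg$ and $\vq=\lambda\y-\vh$ are nonnegative, and
\[
d:=\vp^\top\x=\vq^\top\y=\lambda-f(\x,\y).
\]
If $d=0$, then $\vp$ and $\vq$ vanish, and we take $\B=\A$. Otherwise, form $\B$ by adding $p_iq_j/(d\,x_iy_j)$ to each entry $a_{ijij}$. This adds $\vp$ to $\vg$ and $\vq$ to $\vh$. In both cases $(\x,\y)\in E^+(\B,\lambda)$, so $\lmin(\B)\le u(\x,\y)$.
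\end{proof}

Replacing the Collatz ratios by other continuous expressions cannot repair the formula.

\begin{Thm}\label{thm:noformula}
Let $\Phi$ be the pointwise infimum of any family of continuous real functions on the positive symmetric tensors in $NBQ(2,2)$. There is no constant $C\ge1$ such that
\[
C^{-1}\lmin(\A)\le\Phi(\A)\le C\lmin(\A)
\]
for all these tensors. In particular, $\lmin/\rho_*$ is unbounded on them.
\end{Thm}
\begin{proof}
For $M\ge1$ and $\eta\ge0$, let $\A_\eta$ be the tensor of the form $(x_1+x_2)^4+\eta x_1^4+Mx_2^4$. By Lemma~\ref{lem:diag}, its nonnegative M-eigenvectors are the normalized vectors $(1,t)^\top$ with $t>0$ and
\[
\eta=\psi(t):=(1+t)^3(1/t-1)+Mt^2 .
\]
The corresponding eigenvalue is $((1+t)^3+\eta)/(1+t^2)$. On $(0,1]$, the function $\psi$ attains a positive minimum $\eta^*$, and $\eta^*\le\psi(M^{-1/3})\le9M^{1/3}$. Hence $\lmin(\A_{\eta^*})\le 8+\eta^*\le17M^{1/3}$.

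If $0\le\eta<\eta^*$, then every solution has $t>1$. The unit eigenvector then has $x_2^2>1/2$, so $\lmin(\A_\eta)\ge M/4$. Since $\Phi$ is upper semicontinuous, letting $\eta$ increase to $\eta^*$ would give $M/(4C)\le\Phi(\A_{\eta^*})\le17CM^{1/3}$. This is false for large $M$.
\end{proof}

\section{Universality for the Largest M$^+$-Eigenvalue}

\subsection{Quadratic equations on a product of circles}

\begin{Def}
A {\bf circle system} consists of an integer $r\ge4$ and finitely many real quadratic forms $q_j$ in $\bxi=(\bxi_1,\dots,\bxi_r)$, where $\bxi_b=(\xi_{b1},\xi_{b2})\in\R^2$. Its solution set is
\[
Z=\{\bxi:\ \|\bxi_b\|=1\text{ for all }b\in[r],\ q_j(\bxi)=0\text{ for all }j\}.
\]
\end{Def}

A real projective algebraic set is the common zero set of finitely many real homogeneous polynomials in a real projective space, with the usual topology.

\begin{Lem}\label{lem:circle}
\begin{itemize}
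\item[(i)] Deciding whether $Z\ne\emptyset$ is $\ER$-hard, even when the coefficients of the $q_j$ are integers bounded by an absolute constant.
\item[(ii)] For every nonempty real projective algebraic set $V$, there is a circle system such that $Z^+=\{\bxi\in Z:\bxi_1=(1,0)\}$ is homeomorphic to $V$, and $Z$ is the disjoint union of $Z^+$ and $-Z^+$.
\end{itemize}
\end{Lem}
\begin{proof}
Consider any system of equations of degree at most two in unit vectors $\bxi_2,\dots,\bxi_r$. Adding vectors fixed at $(1,0)$, we may assume $r\ge4$. Homogenize every equation to degree two with the variable $\xi_{11}$, and add the equation $\xi_{12}^2=0$. We obtain a circle system in which $Z$ is the disjoint union of $Z^+$ and $-Z^+$, and $Z^+$ is a copy of the original solution set. So we may work with inhomogeneous equations.

(i) It is $\ER$-complete to decide whether a system of equations of the forms $v=1$, $v+v'=v''$ and $vv'=1$ has a solution with all variables in $[1/2,2]$; this is the problem ETR-INV of \cite{AAM22}. Substitute $(5+3\xi_{b1})/4$ for each variable, with a separate unit vector $\bxi_b$ for each, and clear denominators.

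(ii) Choose a basis $L_1,\dots,L_N$ of the quadratic forms in the homogeneous coordinates, with every $L_i$ positive definite. We may assume $N\ge2$. The Veronese map $[L_1:\dots:L_N]$ sends $V$ homeomorphically onto a real projective algebraic set. Hence we may assume that every point $[X_1:\dots:X_N]$ of $V$ has all its coordinates nonzero.

Identify unit vectors with unit complex numbers. For $\omega=(\omega_{ij})_{i<j}$ with $\omega_{ij}=\exp(2\mathrm{i}\phi_{ij})$, let $B(\omega)$ be the matrix of the quadratic form
\[
\sum_{i<j}(X_i\sin\phi_{ij}-X_j\cos\phi_{ij})^2 .
\]
Its entries are affine functions of the real and imaginary parts of the $\omega_{ij}$. If $X$ and $X'$ lie in its kernel, then $X_iX'_j=X_jX'_i$ for all $i<j$. So the kernel has dimension at most one. When $\det B(\omega)=0$, the kernel is therefore spanned by the columns of the adjugate of $B(\omega)$.

Let $\Omega$ be the set of $\omega$ such that $\det B(\omega)=0$ and the defining polynomials of $V$ vanish on every column of the adjugate. Equivalently, the kernel of $B(\omega)$ is a point of $V$. The formula $\omega_{ij}=(X_i+\mathrm{i}X_j)^2/(X_i^2+X_j^2)$ gives a continuous bijection from $V$ to $\Omega$. It is a homeomorphism because $V$ is compact.

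The set $\Omega$ is defined by polynomials in the $\omega_{ij}$ and their conjugates. Build each monomial that occurs by successive multiplications, introducing a new unit complex variable for each product. The new variables are continuous functions of the old ones, and all equations now have degree at most two in the real coordinates.
\end{proof}

\subsection{A quartic form with positive coefficients}

Fix a circle system. Write $\z=(\z_1,\dots,\z_r)\in\R^{4r}$ with $\z_b\in\R^4$, and introduce the linear coordinates
\begin{gather*}
s_b=z_{b1}+z_{b2}+z_{b3}+z_{b4},\qquad \zeta_b=z_{b1}+z_{b2}-z_{b3}-z_{b4},\\
\bxi_b=(z_{b1}-z_{b2},\ z_{b3}-z_{b4}).
\end{gather*}
Then
\begin{equation}\label{eq:norm}
\|\z_b\|^2=\tfrac14(s_b^2+\zeta_b^2)+\tfrac12\|\bxi_b\|^2 .
\end{equation}
If $s_b=1$ and $\zeta_b=0$, the entries of $\z_b$ are $\frac14\pm\frac12\xi_{b1}$ and $\frac14\pm\frac12\xi_{b2}$. They are positive when $\|\bxi\|<\frac12$.

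Let $s=\frac1r\sum_bs_b$, and let $|q_j|$ be the sum of the absolute values of the coefficients of $q_j$. Put
\[
\alpha=\frac1{400},\qquad c=\frac3r,\qquad \kappa=\frac1{100r^3(1+\sum_j|q_j|^2)},
\]
and define
\begin{align}
P(\bxi)&=3\sum_b\|\bxi_b\|^4-c\|\bxi\|^4+\kappa\sum_jq_j(\bxi)^2,\label{eq:P}\\
G(\z)&=c\,(\|\bxi\|^2-\alpha s^2)^2+P(\bxi)+\sum_b\zeta_b^2\,(5\|\z_b\|^2+4\|\bxi_b\|^2)+\frac1{24}\Big(\sum_bs_b^4-rs^4\Big).\label{eq:G}
\end{align}
By the Cauchy--Schwarz inequality, $P\ge0$ everywhere. For every $R>0$, the case of equality gives
\begin{equation}\label{eq:Pzero}
\{\bxi:\ P(\bxi)=0,\ \|\bxi\|^2=R\}=\sqrt{R/r}\;Z .
\end{equation}
All four terms of \eqref{eq:G} are nonnegative, and the last vanishes exactly when all $s_b$ are equal. The next lemma allows us to impose these constraints exactly while keeping every entry of the tensor positive.

\begin{Lem}\label{lem:pos}
The form $F_0(\z)=13\|\z\|^4-G(\z)$ has positive coefficients.
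\end{Lem}
\begin{proof}
Write $F\succeq F'$ if $F-F'$ has nonnegative coefficients. First consider one block, and omit its index. Let
\[
S=z_1^2+z_2^2+z_3^2+z_4^2,\qquad D=z_1z_2+z_3z_4,\qquad C=(z_1+z_2)(z_3+z_4).
\]
In this block, $\|\bxi\|^2=S-2D$ and $\zeta^2=S+2D-2C$. Expanding, we find
\begin{equation}\label{eq:block}
13S^2-3\|\bxi\|^4-\zeta^2(5S+4\|\bxi\|^2)=S^2+2S(C+D)+4D^2+16C(S-D).
\end{equation}
Here
\[
C(S-D)=(z_1^3+z_2^3)(z_3+z_4)+(z_1+z_2)(z_3^3+z_4^3)\succeq0 .
\]
Also $C+D=\sum_{i<j}z_iz_j$, and $D^2$ contains $z_1z_2z_3z_4$. So every quartic monomial in the four variables has coefficient at least $1$ in \eqref{eq:block}. The coefficients of $s_b^4$ are at most $24$. Therefore the form \eqref{eq:block} for block $b$ is $\succeq s_b^4/24$.

Summing over the blocks and using $\|\z\|^4\succeq\sum_b\|\z_b\|^4$, we get
\[
F_0\succeq\frac r{24}s^4+2c\alpha s^2\|\bxi\|^2-c\alpha^2s^4-\kappa\sum_jq_j(\bxi)^2 .
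\]
Since $rs$ is the sum of all entries of $\z$, we have $\|\bxi\|^2\succeq-(rs)^2$ and $|q_j|^2(rs)^4\succeq q_j(\bxi)^2$. Hence
\[
F_0\succeq r\Big(\frac1{24}-\frac6{400}-\frac1{1000}-\frac1{100}\Big)s^4\succeq\frac r{100}s^4,
\]
and $s^4$ has positive coefficients.
\end{proof}

\begin{Thm}\label{thm:top}
For every circle system, the positive symmetric tensor $\A=\A_{F_0}\in NBQ(4r,4r)$ satisfies $\lmax(\A)\le13$, with equality if and only if $Z\ne\emptyset$. Moreover, $E^+(\A,13)$ is homeomorphic to $Z$.
\end{Thm}
\begin{proof}
By Theorem~\ref{thm:PF} and Lemma~\ref{lem:diag}, $\lmax(\A)$ is the maximum of $13-G(\z)$ over the nonnegative unit vectors. Since $G\ge0$ on $\R^{4r}$, it is at most $13$, and $E^+(\A,13)$ consists of the pairs $(\z,\z)$ for which $\z$ is a nonnegative unit zero of $G$.

Rescale such a vector so that $s=1$. By \eqref{eq:G} and \eqref{eq:Pzero}, the condition $G(\z)=0$ becomes
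\[
s_b=1,\quad \zeta_b=0\quad(b\in[r]),\qquad \bxi\in\sqrt{\alpha/r}\;Z .
\]
All vectors satisfying these conditions are positive, since $\sqrt\alpha<\frac12$. This proves the theorem.
\end{proof}

\begin{Cor}\label{cor:top}
For every nonempty real projective algebraic set $V$, there is a positive symmetric biquadratic tensor $\A$ such that $E^+(\A,\lmax(\A))$ is homeomorphic to $V$.
\end{Cor}
\begin{proof}
Take the system of Lemma~\ref{lem:circle}(ii), and add $\varepsilon s^2(\xi_{11}-s\sqrt{\alpha/r})^2$ to $G$. For small $\varepsilon>0$, the coefficients of $F_0$ stay positive. The preceding proof then applies with $Z^+$ in place of $Z$.
\end{proof}

\section{Universality for the Smallest M$^+$-Eigenvalue}

Theorem~\ref{thm:top} says nothing about the M$^+$-eigenvalues below $13$. We now add one variable. Its eigenvalue equation forces every M$^+$-eigenvalue above $13$, and this allows us to solve the remaining equations completely.

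\begin{Thm}\label{thm:main}
Let a circle system with solution set $Z$ and an integer $M\ge1$ be given, and let $n=4r+1$. There are a positive symmetric tensor $\A\in NBQ(n,n)$ and a number $\lambda_0\in(13,14)$ with the following properties.
\begin{itemize}
\item[(i)] $\lmax(\A)>M+13$, and $E^+(\A,\lmax(\A))$ consists of a single pair.
\item[(ii)] $E^+(\A,\lambda_0)$ is homeomorphic to $Z$. In particular, $\lambda_0$ is an M$^+$-eigenvalue if and only if $Z\ne\emptyset$.
\item[(iii)] $\A$ has no other M$^+$-eigenvalue.
\end{itemize}
If the system is rational, then $\A$ is rational and can be computed in time polynomial in the size of the system and in $\log(M+1)$.
\end{Thm}

We first fix the parameters. Let
\[
\beta=\frac r4+\frac\alpha2,\qquad \tau=\frac{\alpha}{2rM},\qquad \chi(t)=(1+t)^3\Big(\frac\beta t-1\Big),\qquad \gamma=-\frac{2\beta M\tau}{\chi'(\tau)} .
\]
For $t>0$, put
\[
\mu(t)=\frac{\gamma(1+t)^3}{t}+Mt^2,\qquad \varphi(t)=\beta\mu(t)-\gamma(1+t)^3=\gamma\chi(t)+\beta Mt^2 ,
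\]
and let $\eta=\varphi(\tau)$.

\begin{Lem}\label{lem:param}
These parameters are well defined, and
\[
\gamma>0,\qquad 0<\eta<c\alpha^2,\qquad 0<\mu(\tau)<2c\alpha .
\]
For $0<t\le\frac12$, we have $\varphi(t)\ge\eta$, with equality only at $t=\tau$.
\end{Lem}
\begin{proof}
Note that $1<\beta\le r/2$ and $\tau\le\frac14$. We have
\[
-\chi'(\tau)=\beta(\tau^{-2}-3-2\tau)+3(1+\tau)^2\ge\frac\beta{2\tau^2},
\]
so $0<\gamma\le4M\tau^3$. It follows that
\[
0<\mu(\tau)\le9M\tau^2\le\frac{9\alpha^2}{4r^2}<2c\alpha .
\]
Since $\chi(\tau)>0$, we also have $0<\eta\le\beta\mu(\tau)\le9\alpha^2/(8r)<c\alpha^2$. On $(0,\frac12]$,
\[
\chi''(t)=2\beta(t^{-3}+1)-6(1+t)>0 .
\]
Thus $\varphi$ is strictly convex there, and $\varphi'(\tau)=0$ by the choice of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\x=(\z,t)\in\R^{4r}\times\R$, define
\begin{equation}\label{eq:F}
F(\x)=13\|\x\|^4+H(\x),\qquad H(\x)=\gamma(s+t)^4+\eta s^4+Mt^4-G(\z).
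\end{equation}
By Lemma~\ref{lem:pos}, $13\|\x\|^4-G(\z)$ has nonnegative coefficients. The form $\gamma(s+t)^4$ has positive coefficients, and $\eta>0$. So $F$ has positive coefficients. Let $\A=\A_F$. The formulas above give the assertion on rationality and running time.

By Lemma~\ref{lem:diag}, it suffices to find all positive vectors $\x$, scaled so that $s=1$, for which $\nabla H(\x)=4\nu\x$ with some real $\nu$. The corresponding M$^+$-eigenvalue is $13+\nu/\|\x\|^2$. The equation says that the differential of $H$ is $2\nu$ times that of $\|\x\|^2$. By \eqref{eq:norm}, in the coordinates $(t,\zeta_b,s_b,\bxi)$ it becomes
\begin{equation}\label{eq:KKT}
\frac{\partial H}{\partial t}=4\nu t,\qquad
\frac{\partial H}{\partial\zeta_b}=\nu\zeta_b,\qquad
\frac{\partial H}{\partial s_b}=\nu s_b,\qquad
\nabla_{\bxi}H=2\nu\bxi .
\end{equation}

The first equation is $\nu=\mu(t)$. In particular, $\nu>0$. The second is
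\[
\zeta_b\Big(\nu+10\|\z_b\|^2+8\|\bxi_b\|^2+\tfrac52\zeta_b^2\Big)=0,
\]
so it holds exactly when $\zeta_b=0$. Put $R=\|\bxi\|^2$. With all $\zeta_b=0$, the third equation is
\[
\nu s_b+\tfrac16s_b^3=\tfrac16+\tfrac4r\big(\gamma(1+t)^3+\eta+c\alpha(R-\alpha)\big).
\]
The left side is strictly increasing in $s_b$, and the right side does not depend on $b$. Hence all $s_b$ equal their mean $s=1$. We have shown that \eqref{eq:KKT} is equivalent to $\nu=\mu(t)$, $\zeta_b=0$ and $s_b=1$ for all $b$, together with
\begin{align}
\tfrac r4\mu(t)&=\gamma(1+t)^3+\eta+c\alpha(R-\alpha),\label{eq:s}\\
2\mu(t)\bxi&=-4c(R-\alpha)\bxi-\nabla P(\bxi).\label{eq:xi}
\end{align}
We distinguish two cases.

\medskip
{\it Case 1: $\bxi=\0$.} Equation \eqref{eq:xi} holds automatically. After multiplication by $t$, equation \eqref{eq:s} becomes
\[
\gamma(1+t)^3\Big(\frac r4-t\Big)+\frac r4Mt^3+(c\alpha^2-\eta)t=0 .
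\]
Since $r\ge4$ and $\eta<c\alpha^2$, the coefficients of $1$ and $t$ are positive, that of $t^2$ is nonnegative, and that of $t^4$ is negative. Whatever the coefficient of $t^3$ is, there is exactly one change of sign. By Descartes' rule, there is exactly one positive root. So this case gives exactly one nonnegative M-eigenvector pair.

\medskip
{\it Case 2: $\bxi\ne\0$.} Take the inner product of \eqref{eq:xi} with $\bxi$. Since $P$ is homogeneous of degree four, we obtain
\begin{equation}\label{eq:R}
c(\alpha-R)=\frac{\mu(t)}2+\frac{P(\bxi)}R .
\end{equation}
It follows that $t^2\le Mt^2<\mu(t)<2c\alpha<\frac14$, so $t<\frac12$. Substituting \eqref{eq:R} into \eqref{eq:s} gives
\[
\big(\varphi(t)-\eta\big)+\frac{\alpha P(\bxi)}R=0 .
\]
Both terms are nonnegative, the first by Lemma~\ref{lem:param}. Therefore $t=\tau$ and $P(\bxi)=0$. By \eqref{eq:R} and Lemma~\ref{lem:param},
\[
R=R_0:=\alpha-\frac{\mu(\tau)}{2c}\in(0,\alpha).
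\]
By \eqref{eq:Pzero}, we have $\bxi\in\sqrt{R_0/r}\;Z$.

Conversely, let $\bxi\in\sqrt{R_0/r}\;Z$, $t=\tau$, $s_b=1$ and $\zeta_b=0$. The vector $\x$ is positive because $R_0<\frac14$. Since $P$ is nonnegative and vanishes at $\bxi$, we have $\nabla P(\bxi)=\0$. Then \eqref{eq:xi} follows from the definition of $R_0$, and \eqref{eq:s} follows from $\eta=\varphi(\tau)$. So the pairs in this case form a homeomorphic copy of $Z$. All of them have the eigenvalue
\[
\lambda_0:=13+\frac{\mu(\tau)}{\tau^2+r/4+R_0/2}\in(13,14).
\]

\medskip
Finally, $\lmax(\A)\ge F(\0,1)>M+13\ge14$, and $\lmax(\A)$ is an M$^+$-eigenvalue by Theorem~\ref{thm:PF}. It must belong to the single pair of Case 1. This proves (i)--(iii).
\end{proof}

\begin{Cor}\label{cor:bottom}
For every nonempty real projective algebraic set $V$ and every $K>1$, there is a positive symmetric biquadratic tensor $\A$ with exactly two M$^+$-eigenvalues, such that $\lmax(\A)>K\lmin(\A)$, the set $E^+(\A,\lmax(\A))$ is a single pair, and $E^+(\A,\lmin(\A))$ is homeomorphic to two disjoint copies of $V$.
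\end{Cor}
\begin{proof}
Apply Theorem~\ref{thm:main} to the system of Lemma~\ref{lem:circle}(ii), with $M\ge14K$.
\end{proof}

\section{Computational Complexity}

In this section, a tensor is given by listing its rational entries in binary.

\begin{Thm}\label{thm:complexity}
For positive symmetric rational tensors $\A\in NBQ(n,n)$ and rational numbers $\theta$, each of the following problems is $\ER$-complete.
\begin{itemize}
\item[(i)] Does $\A$ have more than one M$^+$-eigenvalue?
\item[(ii)] Is $\lmin(\A)\le\theta$?
\item[(iii)] Is $\lmax(\A)\ge\theta$?
\end{itemize}
Furthermore, for every fixed integer $k\ge1$, it is $\ER$-hard to approximate $\lmin(\A)$ within the factor $2^{n^k}$ for such tensors.
\end{Thm}
\begin{proof}
By \eqref{eq:M}, each of the three questions is an existential sentence over $\R$ of polynomial size. For hardness, take a circle system as in Lemma~\ref{lem:circle}(i). Theorem~\ref{thm:top} reduces the question whether $Z\ne\emptyset$ to (iii) with $\theta=13$. Theorem~\ref{thm:main} reduces it to (i), and to (ii) with $\theta=14$.

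For the last assertion, choose $M=14\cdot4^{n^k}$ in Theorem~\ref{thm:main}; this number has polynomially many bits. Suppose that $\hat\lambda$ is within the factor $2^{n^k}$ of $\lmin(\A)$. Then $\hat\lambda<14\cdot2^{n^k}$ if $Z\ne\emptyset$, and $\hat\lambda>14\cdot2^{n^k}$ if $Z=\emptyset$.
\end{proof}

Part (i) limits the search for uniqueness conditions proposed in \cite{CQ25}. Even for positive symmetric tensors, no necessary and sufficient condition can be tested in polynomial time unless $\mathrm{P}=\ER$. Nor can uniqueness always have a certificate of polynomial size that is verifiable in polynomial time, unless $\mathrm{NP}=\mathrm{coNP}$.

Part (iii) determines the complexity of the exact decision version of Problems 1--3 of \cite{QCX25}, since positive tensors belong to all three classes considered there. Let $\I$ be the tensor with form $\|\x\|^2\|\y\|^2$. For $\A$ as in Theorem~\ref{thm:top}, the tensor $13\I-\A$ is an M-biquadratic tensor in the sense of \cite{QC25}, and deciding whether it fails to be positive definite is $\ER$-hard.

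Part (iii) also holds for unweighted bipartite 2-graphs. Following \cite{QCX25}, such a graph has two vertex sets, and each edge consists of two vertices from each set. Its adjacency tensor has $a_{ijkl}=1$ if $(\{i,k\},\{j,l\})$ is an edge, and $a_{ijkl}=0$ otherwise.

\begin{Cor}
Deciding whether the largest M-eigenvalue of the adjacency tensor of a bipartite 2-graph is at least a given integer is $\ER$-complete.
\end{Cor}
\begin{proof}
Membership in $\ER$ is as before. For the systems of Lemma~\ref{lem:circle}(i), the entries of $\A_{F_0}$ have a common denominator $d$ such that $d$ and the entries of $\A=d\A_{F_0}$ are at most an integer $N$ polynomial in the size of the system.

Take two copies of $[n]\times\mathbb{Z}_N\times\{1,2\}$ as vertex sets, where $n=4r$. Let
\[
\big(\{(i,v,1),(k,v',2)\},\ \{(j,w,1),(l,w',2)\}\big)
\]
be an edge when $v+v'+w+w'\in\{0,\dots,a_{ijkl}-1\}$ modulo $N$. Let $\B$ be the adjacency tensor. We claim that $\lmax(\B)=N\lmax(\A)$. The corollary then follows from Theorem~\ref{thm:top}, with the threshold $13dN$.

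For vectors $\vp,\vp',\vq,\vq'$ indexed by $\mathbb{Z}_N$ and any residue $e$, the Cauchy--Schwarz inequality, applied for each value of $v+v'$, gives
\[
\sum_{v+v'+w+w'=e}p_vp'_{v'}q_wq'_{w'}\le N\|\vp\|\|\vp'\|\|\vq\|\|\vq'\| .
\]
Given unit vectors $\x,\y$ on the two vertex sets, let $X_i$ and $X'_i$ be the norms of $(x_{iv1})_v$ and $(x_{iv2})_v$, and define $Y_j,Y'_j$ likewise. The form of $\B$ at $(\x,\y)$ is at most
\[
4N\sum_{i,j,k,l} a_{ijkl}X_iY_jX'_kY'_l\le4N\lmax(\A)\|X\|\|X'\|\|Y\|\|Y'\|\le N\lmax(\A).
\]
For the first inequality, we used twice that the bilinear form of a nonnegative symmetric matrix attains its maximum over unit vectors at two equal nonnegative vectors. Equality holds throughout if $x_{iv1}=x_{iv2}=x^*_i/\sqrt{2N}$ and $y_{jw1}=y_{jw2}=y^*_j/\sqrt{2N}$, where $(\x^*,\y^*)\in E^+(\A,\lmax(\A))$.
\end{proof}

The eigenvalue $\lambda_0$ of Theorem~\ref{thm:main} depends on an exact choice of the parameters. At the level of NP-hardness, however, the inapproximability of $\lmin$ survives perturbation of the entries.

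\begin{Prop}\label{prop:robust}
Given a graph and integers $k,M\ge2$, one can construct in polynomial time a rational quartic form $F_1$ with nonnegative coefficients and the following property. Let $F_2$ be any quartic form with positive coefficients which is at most $1/(16k^4M)$ on the unit sphere, and let $\A=\A_{F_1+F_2}$. Then $\lmin(\A)\le2$ if the graph has a clique of size $k$, and $\lmin(\A)\ge M/2$ otherwise.
\end{Prop}
\begin{proof}
Let $Q(\z)=2\sum z_i^2z_j^2$, summed over the edges $\{i,j\}$. By the Motzkin--Straus theorem \cite{MS65}, its maximum on the unit sphere is $b=1-1/\omega$, where $\omega$ is the clique number. Put $\delta=1/(2k(k-1))$ and $\theta=1-1/k-\delta\in(0,1)$. Then $b\ge\theta+\delta$ if $\omega\ge k$, and $b\le\theta-\delta$ otherwise. Define
\[
F_1(\z,t)=Q(\z)+2\theta t^2\|\z\|^2+Mt^4 .
\]
Let $F=F_1+F_2$, $w=t^2$ and $\varepsilon=\delta^2/(4M)$. On the unit sphere, $F_2\le\varepsilon$ and
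\begin{equation}\label{eq:robust}
F\le b(1-w)^2+2\theta w(1-w)+Mw^2+\varepsilon .
\end{equation}

Suppose that $\omega\ge k$. The right side of \eqref{eq:robust} is at most $b-2\delta w+2Mw^2+\varepsilon$. This is at most $2$ for $w\le w_0:=\delta/(2M)$, and less than $b$ at $w=w_0$. The maximum of $F$ over the part of the sphere where $w\le w_0$ is at least $b$, and it is attained at a nonnegative vector. That vector has $w<w_0$, so it is a local maximizer on the sphere. By Lemma~\ref{lem:diag}, $\lmin(\A)\le2$.

Suppose that $\omega<k$, and let $(\z,t)$ be a positive unit eigenvector with eigenvalue $\lambda$. The equation for $t$ gives $\lambda\ge\theta(1-w)+Mw$. Comparing with \eqref{eq:robust}, we get
\[
(1-w)\big(\theta-b+(M+b-2\theta)w\big)\le\varepsilon .
\]
The second factor is at least $\delta$. Hence $1-w\le\varepsilon/\delta\le\frac12$, and $\lambda\ge M/2$.
\end{proof}

\section{Final Remarks}

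A positive matrix has exactly one nonnegative eigenvector up to scaling. For positive symmetric biquadratic tensors, every nonempty real projective algebraic set occurs, up to homeomorphism, at the largest M$^+$-eigenvalue, and two copies of it can occur at the smallest. Deciding whether a second M$^+$-eigenvalue exists is as hard as solving general real polynomial systems.

Our hardness results for $\lmax$ concern exact comparison with a threshold. They do not exclude its approximation within a constant factor, and they do not address the convergence of the Collatz method of \cite{CQ25}. The ratio between the largest and smallest entries of our tensors is unbounded, so sufficient conditions for uniqueness in terms of that ratio remain possible. We have not determined whether one copy of $V$ can replace the two copies in Corollary~\ref{cor:bottom}, or which finite sets of positive numbers occur as the set of all M$^+$-eigenvalues of a positive tensor.

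\end{document}
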